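# A Second-Moment Proof of the Safe Observation Capacity Law

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that must protect its worst-case value can steer only a limited share of poker hands to an informative showdown. Guo (2026) calls the attainable reach *safe observation capacity*. The main result of that paper is that capacity is concave and piecewise linear in the value slack, and that it governs the number of hands needed to learn a censored action probability. We give a simpler proof of this result. The upper bound is a variance calculation followed by a majority vote. The frontier is the boundary of one planar polyhedron. The lower bound is an induction with one use of Cauchy–Schwarz per hand. No exponential concentration inequality, Kullback–Leibler divergence or linear-programming duality theorem is needed. The constants are explicit, and the per-target upper bound has no factor for the number of actions.

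## 1 Introduction

A player who folds does not show their cards. To learn how an opponent plays a particular hand, an agent must therefore reach the relevant decision and carry the play to showdown. Doing so often may expose the agent to exploitation.

Guo (2026) quantifies this conflict. Among plans that give up at most $\rho$ in worst-case value, let $\kappa_\rho(I)$ be the largest reach of an opponent information set $I$. Let $\pi$ be the opponent's mass on continuing there. Under reveal, factorization and parent-flow conditions, estimating the action probabilities at $I$ to accuracy $\varepsilon$ with confidence $1-\delta$ takes on the order of

$$\frac{\log(1/\delta)}{\kappa_\rho(I)\,\pi\,\varepsilon^2}$$

hands. Moreover, $\kappa_\rho(I)$ is concave and piecewise linear in $\rho$, and its initial slope is the shadow price of the value floor. We call this the *capacity law*. It consists of Theorems 4–6 of that paper, which are combined in its Corollary 2.

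Second moments suffice for both statistical halves of the law. For the upper bound, constant confidence is enough, because repetition supplies the factor $\log(1/\delta)$. For the lower bound, the law of a hand is linear in the opponent's plan. A perturbation that is feasible in both directions therefore has a bounded relative effect on every outcome, and no local expansion is required.

**Contributions.**

- We prove the upper rate from one variance sum, with no assumption on how the revealed mass is shared among actions (Thm. 1).
- We read the shape of the frontier and its multipliers from a single projection (Thm. 2).
- We prove the adaptive lower bound by an elementary induction, with an explicit constant on the whole interior of the feasible segment (Thm. 3). The matching rate follows (Cor. 1).

## 2 Related Work

**Safe acquisition under censoring.** Davis, Waugh and Bowling (2019) obtain unbiased sequence-form constraints from a probe that never folds. Guo (2026) requires the probe itself to respect a value floor, and gives the only earlier proof of the capacity law that we know. The model, the reveal indicators and the reduction to two nearby opponents are taken from that paper. We assume none of its lemmas.

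**Boosting confidence.** Repeating a constant-confidence estimate and taking a consensus goes back to Nemirovsky and Yudin (1983); see Hsu and Sabato (2016) for metric spaces. We use majority voting over confidence sets, as studied by Gasparin and Ramdas (2024).

**Second-moment changes of measure.** Two-point lower bounds are due to Le Cam (1973), and the second moment of a likelihood ratio appears in Chapman and Robbins (1951). Our inequality (5) is the order-two case of adaptive composition and probability preservation for Rényi divergence (Mironov 2017, Props. 1 and 10), merged into one induction. Huang et al. (2026) use a related $\chi^2$ argument for bandits.

**Geometry of multipliers.** Viewing multipliers as slopes of supporting lines is classical (Rockafellar 1970). The one polyhedral theorem we invoke is that a coordinate projection of a polyhedron is a polyhedron (Fourier–Motzkin elimination; Ziegler 1995, Ch. 1).

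All of these techniques are known. Our contribution is the simpler derivation of the capacity law that they give together.

## 3 Preliminaries and Problem Setup

The setting is that of Guo (2026): repeated hands of a finite two-player zero-sum game with perfect recall.

### 3.1 Plans and the Value Floor

Let $\mathcal X$ and $\mathcal Y$ be the polytopes of realization plans of the agent and the opponent (von Stengel 1996), and let $A$ be the payoff matrix. Put $W(x)=\min_{y\in\mathcal Y}x^\top Ay$, and let $v_{\rm ref}$ be the value of $W$ at a fixed blueprint plan. For $\rho\ge0$, the *floor-safe* plans are

$$\mathcal S(\rho)=\{x\in\mathcal X: W(x)\ge v_{\rm ref}-\rho\}.$$

### 3.2 Observations and Capacity

A hand produces an observation $z$ from a finite set. Its probability $\mathcal O_x(y)(z)$ is a sum over the leaves that display $z$. Each term is a chance weight times one coordinate of $x$ times one coordinate of $y$. Hence **$\mathcal O_x(y)$ is linear in $y$**.

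An opponent information set $I$ includes the private type. It has a parent sequence $\sigma(I)$ and children $\sigma(I)a$, and $f$ denotes folding. Write

$$p_y(a\mid I)=\frac{y_{\sigma(I)a}}{y_{\sigma(I)}},\qquad \pi_y(I)=\sum_{a\ne f}y_{\sigma(I)a}\le y_{\sigma(I)}\le1.$$

A hand passes through $I$ with action $a$ with probability $\omega_x(I)\,y_{\sigma(I)a}$. The *controlled reach* $\omega_x(I)\in[0,1]$ collects the agent and chance factors, and is linear in $x$. The *capacity* is

$$\kappa_\rho(I)=\max_{x\in\mathcal S(\rho)}\omega_x(I).$$

For $a\neq f$, the *label* $(I,a)$ is observed if such a hand goes on to reveal the type. A plan is *reveal-forcing* at $I$ if this always happens. Thus

$$\Pr\nolimits_{x,y}\{\text{label }(I,a)\}\le\omega_x(I)\,y_{\sigma(I)a},\quad\text{with equality if $x$ is reveal-forcing.}\tag{1}$$

Summing (1) over $a\ne f$ gives Guo's condition (RF). Let $E_I$ be the event that some label at $I$ is observed, and let $\lambda_\rho(I;y)=\max_{x\in\mathcal S(\rho)}\Pr_{x,y}(E_I)$. The target $I$ is *reveal-certified* if some floor-safe, reveal-forcing plan has reach $\kappa_\rho(I)$.

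**Assumptions.**

**(A1)** The opponent $y$ is fixed. Given the past and the current plan $x$, the next observation has law $\mathcal O_x(y)$.

**(A2)** The chance probabilities are known, and hence so is $\omega_x(I)$.

**Example 1.** The opponent has two equally likely types, independent of the agent's information. At its first decision it faces a bet and either folds or calls, and a call leads to showdown. The two information sets have the same controlled reach under every plan, and both are reveal-certified.

### 3.3 Problem Statement

Fix a set $T$ of targets and a margin $0<\tau\le1$. Let $\mathcal Y_\tau(T)$ be the set of opponents with $y_{\sigma(I)}\ge\tau$ for all $I\in T$. On this set define

$$d_T(y,y')=\max_{I\in T,\,a}|p_y(a\mid I)-p_{y'}(a\mid I)|,\qquad \operatorname{wid}_T(C)=\tfrac12\sup_{y,y'\in C}d_T(y,y').$$

The empty set has width zero. For $T=\{I\}$ we write $I$ in place of $T$.

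A *floor-safe observer* chooses a plan in $\mathcal S(\rho)$ before each of $N$ hands, using its past observations and a private random seed. It then returns a set $C\subseteq\mathcal Y_\tau(T)$. It *$(\varepsilon,\delta)$-certifies $T$ at $y$* if

$$\Pr\nolimits_y\{y\in C,\ \operatorname{wid}_T(C)<\varepsilon\}\ge1-\delta.$$

The problem is to find how large $N$ must be.

## 4 Theory

We treat the upper rate, the frontier and the lower rate in turn, and then combine them. Appendix A contains the complete proofs. Table 1 compares their ingredients with those of the original.

| Claim | Proof in Guo (2026) | Proof here |
|---|---|---|
| Upper rate (Thm. 4 there) | Chernoff and empirical Bernstein bounds, interior label shares, union bound | Variance sum and majority vote |
| Frontier (Thm. 5 there) | Mixing of plans, parametric LP bases, strong duality | One projection to the plane |
| Lower rate (Thm. 6 there) | Bretagnolle–Huber, KL chain rule, local expansion of conditional label laws | Cauchy–Schwarz and induction |

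*Table 1: Ingredients of the two proofs. Both upper bounds also use an elementary estimate for a ratio.*

### 4.1 Variance Gives the Upper Rate

A *parent certificate of rate $\lambda_{\rm par}$* is a floor-safe procedure that uses $n$ hands to estimate $y_{\sigma(I)}$ within $c\sqrt{\log(1/\delta')/(n\lambda_{\rm par})}$, with probability at least $1-\delta'$. Here $c>0$ is a constant. We put $\lambda_{\rm par}=\infty$ if the parent mass is known.

**Theorem 1 (Upper rate).** *If $I$ is reveal-certified, then $\lambda_\rho(I;y)=\kappa_\rho(I)\pi_y(I)$. Suppose also that $\kappa_\rho(I)>0$ and that a parent certificate of rate $\lambda_{\rm par}$ is valid on a subclass of $\mathcal Y_\tau(I)$. For $0<\varepsilon\le1$ and $0<\delta\le1/2$, one floor-safe observer $(\varepsilon,\delta)$-certifies $I$ at every $y$ in that subclass with*

$$N=O\!\left(\frac{\log(1/\delta)}{\tau^2\varepsilon^2\min\{\kappa_\rho(I),\lambda_{\rm par}\}}\right).$$

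*The implied constant depends only on $c$. Since $\pi_y(I)\le1$, the bound also holds with $\min\{\lambda_\rho(I;y),\lambda_{\rm par}\}$ as the minimum in the denominator.*

*Proof sketch.* The variances of the rescaled reveal frequencies sum to at most $2/(\kappa_\rho(I)n)$ after $n$ hands. This gives a narrow box with constant coverage. Keep the opponents that lie in most of several independent boxes (App. A.1). ∎

The proof works for any floor-safe, reveal-forcing plan, with its reach in place of $\kappa_\rho(I)$. This covers Guo's reveal-forcing capacity $\kappa^{\rm rev}_\rho(I)$ for uncertified targets. For several targets, apply the theorem to each at level $\delta/|T|$ and intersect the results.

### 4.2 The Frontier Bounds a Planar Polyhedron

An *optimal floor multiplier* at budget $\rho_0\ge0$ is a minimizer over $\mu\ge0$ of

$$L(\mu)=\max_{x\in\mathcal X}\big[\omega_x(I)+\mu\,(W(x)-v_{\rm ref}+\rho_0)\big].$$

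**Theorem 2 (Frontier).** *On $[0,\infty)$, the function $\rho\mapsto\kappa_\rho(I)$ is non-decreasing, concave and piecewise linear, so its successive slopes do not increase. It starts at $\kappa_0(I)$ and eventually equals $\omega_{\max}=\max_{x\in\mathcal X}\omega_x(I)$. Optimal floor multipliers exist at every budget, and each is a global supergradient. The right slope $\mu_I$ at zero is the least optimal multiplier there, and*

$$\kappa_\rho(I)\le\min\{\omega_{\max},\ \kappa_0(I)+\mu_I\rho\}.$$

*Equality holds on the first affine piece, which has positive, possibly infinite, length.*

*Proof sketch.* The attainable pairs of slack and reach form a polyhedron in the plane. Capacity is its upper boundary, and the optimal multipliers are the slopes of its supporting lines (App. A.2). ∎

### 4.3 Cauchy–Schwarz Gives the Lower Rate

**Definition 1 (Censored direction).** Fix $\bar y\in\mathcal Y_\tau(T)$ and a vector $h$. Let $E_h$ be the event that a non-fold label affected by $h$ is observed. We call $h$ a *censored direction* if:

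1. $\bar y\pm uh\in\mathcal Y$ for some $u>0$;
2. $h_{\sigma(I)}=0$ for all $I\in T$, and $\max_{I\in T,\,a}|h_{\sigma(I)a}|/\bar y_{\sigma(I)}=1$;
3. for every $x\in\mathcal S(\rho)$ and all small $\varepsilon>0$, the laws $\mathcal O_x(\bar y\pm\varepsilon h)$ agree outside $E_h$.

Put $\Lambda_\rho(h;y)=\max_{x\in\mathcal S(\rho)}\Pr_{x,y}(E_h)$.

Every censored-fiber direction in Guo's sense has these properties, with $T$ the set of affected information sets at the public history. We do not need the other conditions in that definition.

**Theorem 3 (Lower rate).** *Let $h$ be a censored direction, let $0<\varepsilon<u$ and $0<\delta\le1/4$, and put $y^\pm=\bar y\pm\varepsilon h$. Then $d_T(y^+,y^-)=2\varepsilon$. Any floor-safe observer, adaptive or not, that $(\varepsilon,\delta)$-certifies $T$ at both $y^+$ and $y^-$ satisfies*

$$N\,\Lambda_\rho(h;\bar y)\,\varepsilon^2\ \ge\ \frac{u(u-\varepsilon)}{8}\,\log\frac1\delta .$$

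*In particular, for any fixed $\varepsilon_0<u$ and all $\varepsilon\le\varepsilon_0$, it needs $N=\Omega\big(\log(1/\delta)/(\Lambda_\rho(h;\bar y)\varepsilon^2)\big)$ hands.*

*Proof sketch.* Let $\alpha$ and $\beta$ be the probabilities of $y^+\in C$ under $y^+$ and $y^-$. Success requires $\alpha^2/\beta$ to be at least of order $1/\delta$. Each hand multiplies the largest attainable ratio by at most $1+O(\Lambda_\rho\varepsilon^2)$ (App. A.3). ∎

### 4.4 The Two Rates Agree

**Corollary 1 (Capacity law).** *Suppose that $\Pr_{x,y}(E_h)=g\,\omega_x(I_0)\pi_y(I_0)$ for all $x\in\mathcal S(\rho)$, where $g>0$ is fixed. Then $\Lambda_\rho(h;y)=g\,\kappa_\rho(I_0)\pi_y(I_0)$. If $E_h$ and $E_{I_0}$ have the same probability under every floor-safe plan, this also equals $\lambda_\rho(I_0;y)$.*

*Suppose the factorization holds at $y=\bar y$, the target $I_0$ is reveal-certified with parent mass at least $\tau$, and $\lambda_{\rm par}\ge\lambda_\rho(I_0;\bar y)>0$. Then the bounds of Theorems 1 and 3 match at the order*

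$$\frac{\log(1/\delta)}{\kappa_\rho(I_0)\,\pi_{\bar y}(I_0)\,\varepsilon^2},$$

*with constants depending only on $\tau,u,\varepsilon_0,c$ and $g$. On the first piece of the frontier, $\kappa_\rho(I_0)$ may be replaced by $\kappa_0(I_0)+\mu_{I_0}\rho$.*

*Proof.* Maximize the factorization over $x\in\mathcal S(\rho)$ to get the first two claims. Substitute the value of $\Lambda_\rho$ in Theorem 3. In Theorem 1, use $\min\{\kappa_\rho(I_0),\lambda_{\rm par}\}\ge\kappa_\rho(I_0)\pi_{\bar y}(I_0)$. The last claim is Theorem 2. ∎

Guo's statement is the case $g=1$. If $I_0\in T$ and $h$ moves one of its children, we may rescale $h$ and take $T=\{I_0\}$. Rescaling changes neither $E_h$ nor $\Lambda_\rho$, and both bounds then concern the same task of certifying $I_0$.

In Example 1, let both types call with probability $1/2$, and let $h$ raise one call probability while lowering the other. Then $u=1/2$, $g=2$ and $\Lambda_\rho=\kappa_\rho$. For $\varepsilon\le1/4$, Theorem 3 gives $N\ge\log(1/\delta)/(64\kappa_\rho\varepsilon^2)$.

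## 5 Discussion and Conclusion

The capacity law follows from linearity of the observation law, two second-moment estimates and one projection. The proof also shows why the match is local, as Guo notes. The upper bound does not need the factor $1/\pi$. In the lower bound, feasibility forces $u|h_{\sigma(I)a}|\le\bar y_{\sigma(I)a}$, so the constant shrinks near the boundary of the support. We have not optimized the constants, and we do not revisit Guo's separate results on identification, value recovery and auditing.

## A Proofs

Section A.1 proves the upper rate, A.2 the frontier and A.3 the lower rate. The three proofs are independent of one another.

### A.1 The Upper Rate

**Proof of Theorem 1.** Write $\kappa=\kappa_\rho(I)$, and let $x$ be a floor-safe, reveal-forcing plan of reach $\kappa$. By (1), every floor-safe plan has $\Pr(E_I)\le\kappa\pi_y(I)$, and $x$ attains this value. This proves the first claim.

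Put $m=y_{\sigma(I)}$, $q_a=y_{\sigma(I)a}$ for $a\ne f$, and $q_f=\pi_y(I)$. Then $q_a/m=p_y(a\mid I)$ for $a\neq f$, and $q_f/m=1-p_y(f\mid I)$. Under $x$, each $\kappa q_a$ is the probability of an observable event: the label $(I,a)$ if $a\ne f$, and $E_I$ if $a=f$. Set $\eta=\tau\varepsilon/3$.

*One box.* Play $x$ for $n=\lceil64/(\kappa\eta^2)\rceil$ hands, and let $\hat q_a$ be the frequency of the corresponding event divided by $\kappa$. Then

$$\mathbb E\sum_a(\hat q_a-q_a)^2\le\sum_a\frac{q_a}{\kappa n}\le\frac{2}{\kappa n}\le\frac{\eta^2}{32}.$$

By Markov's inequality, all the errors are at most $\eta$ except with probability $1/32$. Next run the parent certificate with $\delta'=1/32$ for $n'=\lceil4c^2/(\lambda_{\rm par}\eta^2)\rceil$ hands, or for none if $m$ is known. Since $\log32<4$, its estimate $\hat m$ is within $\eta$ of $m$ except with probability $1/32$.

Let $B$ be the set of opponents in $\mathcal Y_\tau(I)$ whose coordinates $(m,(q_a))$ are all within $\eta$ of $(\hat m,(\hat q_a))$. Then $\Pr(y\notin B)\le1/16$. Any two members of $B$, with coordinates $(m',q')$ and $(m'',q'')$, satisfy

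$$\left|\frac{q'_a}{m'}-\frac{q''_a}{m''}\right|=\frac1{m'}\left|(q'_a-q''_a)+\frac{q''_a}{m''}(m''-m')\right|\le\frac{4\eta}{\tau}=\frac{4\varepsilon}{3}.\tag{2}$$

*The vote.* Build $k=\lceil\log_2(1/\delta)\rceil$ boxes independently, and let $C$ consist of the opponents that lie in more than half of them. Any two members of $C$ share a box, so (2) gives $\operatorname{wid}_I(C)\le2\varepsilon/3<\varepsilon$. If $y\notin C$, then at least $k/2$ boxes miss $y$. There are at most $2^k$ such sets of boxes, so

$$\Pr(y\notin C)\le2^k\,16^{-k/2}=2^{-k}\le\delta.$$

Every plan played is floor-safe, and $N=k(n+n')$ has the stated order. ∎

### A.2 The Frontier

**Proof of Theorem 2.** Write $\kappa_\rho=\kappa_\rho(I)$, and define

$$K=\{(\rho,w)\in\mathbb R^2:\ \text{some }x\in\mathcal X\text{ has }w\le\omega_x(I)\text{ and }W(x)\ge v_{\rm ref}-\rho\}.$$

The condition on $W$ amounts to one linear inequality for each vertex of $\mathcal Y$. So $K$ is the projection of a polyhedron, and is itself a polyhedron. Its section at any $\rho\ge0$ is $(-\infty,\kappa_\rho]$, which is nonempty because the blueprint is floor-safe.

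Increasing $\rho$ or decreasing $w$ keeps a point in $K$. Each nontrivial inequality defining $K$ is therefore either a lower bound on $\rho$, satisfied by all $\rho\ge0$, or of the form $w\le b_j+s_j\rho$ with $s_j\ge0$. Hence

$$\kappa_\rho=\min_j\,(b_j+s_j\rho)\qquad(\rho\ge0),\tag{3}$$

where the minimum is over finitely many lines. This gives monotonicity, concavity, piecewise linearity and a first piece of positive length. The line of that piece is $\kappa_0+\mu_I\rho$, and by (3) it bounds $\kappa_\rho$ everywhere. Finally, $\kappa_\rho\le\omega_{\max}$, with equality once $\rho$ is so large that $\mathcal S(\rho)=\mathcal X$.

For the multipliers, note that for $\mu\ge0$,

$$L(\mu)=\max_{(\rho,w)\in K}\,[\,w-\mu(\rho-\rho_0)\,],$$

because the best pair for a given $x$ is $w=\omega_x(I)$ and $\rho=v_{\rm ref}-W(x)$. The point $(\rho_0,\kappa_{\rho_0})$ gives $L(\mu)\ge\kappa_{\rho_0}$. Equality holds for $\mu=s_j$ whenever line $j$ attains the minimum in (3) at $\rho_0$. So optimal multipliers exist, and each has $L(\mu)=\kappa_{\rho_0}$. Evaluating at the point $(\rho,\kappa_\rho)$ then gives

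$$\kappa_\rho\le\kappa_{\rho_0}+\mu(\rho-\rho_0)\qquad(\rho\ge0),$$

which is the supergradient property. At $\rho_0=0$, the line of the first piece attains the minimum in (3), so $\mu_I$ is optimal. On that piece, the last inequality shows that every optimal $\mu$ is at least $\mu_I$. ∎

### A.3 The Lower Rate

**Proof of Theorem 3.** Conditions 1 and 2 of Definition 1 give $y^\pm\in\mathcal Y_\tau(T)$ and $d_T(y^+,y^-)=2\varepsilon$. Write $\Lambda=\Lambda_\rho(h;\bar y)$.

*One hand.* Fix $x\in\mathcal S(\rho)$, and put $P=\mathcal O_x(\bar y)$ and $D=\mathcal O_x(h)$. By linearity, the laws under $y^\pm$ are $P^\pm=P\pm\varepsilon D$. Since $P\pm uD$ are also probability laws, we have $\sum_zD(z)=0$ and $|D|\le P/u$. In particular $P^-\ge(1-\varepsilon/u)P$. Condition 3 says that $D$ vanishes outside $E_h$.

Discard the outcomes with $P(z)=0$, which occur under neither alternative. Expanding $P^+=P^-+2\varepsilon D$ gives

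$$\sum_z\frac{P^+(z)^2}{P^-(z)}=1+4\varepsilon^2\sum_{z\in E_h}\frac{D(z)^2}{P^-(z)}\le1+\frac{4\varepsilon^2\Lambda}{u(u-\varepsilon)}=:M.\tag{4}$$

*Many hands.* Consider any floor-safe procedure that plays $N$ hands and then accepts or rejects. Let $\alpha$ and $\beta$ be its acceptance probabilities under $y^+$ and $y^-$. We claim that

$$\alpha^2\le M^N\beta.\tag{5}$$

It suffices to prove this for each fixed seed, since $(\mathbb E\alpha)^2\le\mathbb E\alpha^2$. For $N=0$ we have $\alpha=\beta\in\{0,1\}$. For $N\ge1$, let $P^\pm$ be the laws of the first hand. After observing $z$, the procedure continues as one with $N-1$ hands, with acceptance probabilities $\alpha_z$ and $\beta_z$. By Cauchy–Schwarz, (4) and induction,

$$\alpha^2=\Big(\sum_zP^+(z)\alpha_z\Big)^2\le\sum_z\frac{P^+(z)^2}{P^-(z)}\cdot\sum_zP^-(z)\alpha_z^2\le M\cdot M^{N-1}\sum_zP^-(z)\beta_z=M^N\beta.$$

*The test.* Run the observer, and accept when $y^+\in C$. Then $\alpha\ge1-\delta$. A set that contains $y^-$ and has $\operatorname{wid}_T<\varepsilon$ cannot contain $y^+$, so $\beta\le\delta$. For $\delta\le1/4$ we have $(1-\delta)^2\ge\sqrt\delta$, and (5) yields

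$$\delta^{-1/2}\le\frac{(1-\delta)^2}{\delta}\le M^N\le\exp\!\left(\frac{4N\Lambda\varepsilon^2}{u(u-\varepsilon)}\right).$$

Taking logarithms proves the theorem. ∎
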